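\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear,round]{natbib}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\def\E{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cQ{\mathcal{Q}}
\def\cE{\mathcal{E}}
\def\hL{\widehat{L}}
\def\hP{\widehat{P}}
\def\hR{\widehat{R}}
\DeclareMathOperator{\Var}{Var}

\title{Wasserstein Generative Regression Collapses with\\ One Noise Draw and Is Consistent with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional generators are often trained with an adversarial loss plus a reconstruction loss. In Wasserstein generative regression (WGR), the latter is the squared error of an average of $J$ generated responses, and the existing theory requires $J$ to grow polynomially with the sample size $n$. We determine what happens for fixed $J$. For $J=1$, we prove that the trained generator ignores its noise input: its conditional variance tends to zero. This holds for every positive reconstruction weight, every Lipschitz critic class and every nondegenerate Lipschitz reconstruction loss. It holds for finite-precision ReLU networks of size $o(n)$ above an explicit threshold, with a size penalty or at almost every size budget, even when the true conditional distribution is the unique population minimizer. In that case the joint distribution is learned, but the prediction error tends to twice the Bayes risk and the coverage of prediction intervals tends to zero. For every $J\ge2$, WGR estimates both the joint distribution and the regression function at a polynomial rate if the ratio of the two weights is below a sharp threshold, and it is inconsistent above that threshold.
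\end{abstract}

\noindent\textbf{keywords}: Conditional distribution, deep neural networks, generative learning, mode collapse, non-asymptotic error bounds.

\section{Introduction}

A conditional generator turns a predictor $x$ and a noise vector $\eta$ into a simulated response $g(x,\eta)$. Averaging over $\eta$ gives a point prediction, and the variation over $\eta$ measures its uncertainty. \citet{song2023} proposed Wasserstein generative regression (WGR) to obtain both from one network. WGR minimizes a weighted sum of the Wasserstein distance between the generated and observed joint distributions and the squared error of an average of $J$ generated responses. Losses on such averages were used earlier in imaging by \citet{lee2019} and \citet{ohayon2021}.

The error bounds of \citet{song2023} assume $J\gtrsim n$, or that $J$ is at least a power of $n$. Their simulations, however, show little change as $J$ goes from $10$ to $500$, and their image experiments use $J=1$. The case $J=1$ is also the usual way of training conditional generative adversarial networks (GANs), where it has long been observed that the generator learns to disregard its noise \citep{mathieu2016,isola2017,zhu2017}. Thus it is not known whether the method delivers a regression function and a distribution at the values of $J$ that are used. Minimax theory for distribution estimation \citep{stephanovitch2024,tang2025,park2026} concerns other estimators and does not address this question.

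Several explanations of the collapse have been offered. \citet{lee2019} showed that the two losses have no common minimizer, and noted that the behavior of their sum is hard to anticipate. \citet{bendel2023} showed that the $J$-draw squared loss, taken alone, is minimized by a deterministic generator for every finite $J$. Another explanation is that only one response is observed for each predictor \citep{adler2018,bendel2023}, which applies directly to networks that can memorize the sample. \citet{ohayon2023,ohayon2024} showed that a deterministic map can approximate the joint distribution, but only with a large Lipschitz constant. To our knowledge, collapse has not been proved for minimizers of the combined objective with a small reconstruction weight and a network too small to memorize. Indeed, we will see that the variance penalty in the reconstruction loss cannot explain it, since with a small weight the population minimizer is exactly the true distribution.

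Our results are as follows. First, with one draw the empirical minimizer collapses completely, however small the fixed reconstruction weight is (Theorem \ref{t:collapse}). The result is not specific to WGR. It covers the $\ell_1$ loss and the original GAN loss with a Lipschitz discriminator. Second, with two or more draws, WGR is consistent if $J\lambda_w>\kappa\lambda_\ell$ and inconsistent if $J\lambda_w<\kappa\lambda_\ell$, where $\lambda_w,\lambda_\ell$ are the two weights and $\kappa$ is a constant of the data distribution (Theorem \ref{t:threshold}). Together, these results classify all fixed choices of $J$ and positive weights, apart from the boundary case (Theorem \ref{t:phase}). They are proved for finite-precision networks. Finally, for fully connected networks with arbitrary real weights, one draw admits no polynomial rate for the regression function (Theorem \ref{t:real}).

The main idea is that a network can replace its noise by a hash of the digits of $x$, and then choose the seed of the hash to suit the observed responses. The critic barely detects the change, while the reconstruction loss decreases. With $K$ seeds the decrease is of order $\sqrt{K/n}$, and the number of added connections is nearly linear in $K$. Because of the square root, a generator that still uses its noise is not using its connections efficiently. The tools are classical: hashing with limited independence \citep{carter1979}, moment bounds for the size of a deviation \citep{berger1997}, averaging over a monotone parameter as in \citet{struwe1988}, and exact penalization \citep{clarke1983}.

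Section \ref{s:method} states the objective and Section \ref{s:net} defines the networks and estimators. Section \ref{s:theory} contains the results, and Section \ref{s:concl} discusses their scope. The proofs are in the appendices.

\section{Method}\label{s:method}

\subsection{Conditional generator}

Let $(X,Y)$ have distribution $P$ on $[0,1)^d\times[0,1]^q$, where $d,q\ge1$, and put $D=d+q$. Let $P_n$ be the empirical distribution of independent copies $(X_i,Y_i)$, $1\le i\le n$. The noise vectors $\eta,\eta',\eta_1,\eta_2,\ldots$ are uniform on $[0,1)^m$, $m\ge1$, and are independent of each other and of everything else.

A generator is a measurable map $g(x,\eta)$ with values in $[0,1]^q$. Write $P_g$ for the distribution of $(X,g(X,\eta))$, and $\hP_g$ for that distribution when $X$ is uniform on $X_1,\ldots,X_n$. The average conditional variance of $g$ is
\[
V(g)=\tfrac12\E\|g(X,\eta)-g(X,\eta')\|^2 .
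\]
When $g$ is an estimator, such expectations are taken over a new $X$ with the data held fixed.

We write $Qf=\int f\,dQ$. The 1-Wasserstein distance is $W_1(Q,Q')=\sup_{f\in\cF}(Q-Q')f$, where $\cF$ is the set of 1-Lipschitz functions on $[0,1]^D$ that vanish at the origin.

\subsection{Objective function}

Let $\lambda_w,\lambda_\ell>0$ with $\lambda_w+\lambda_\ell=1$, and let $\Phi$ be a Lipschitz map from $[0,1]^q$ into a separable Hilbert space. We study
\begin{equation}\label{e:LJ}
\hL_J(g)=\lambda_wW_1(\hP_g,P_n)+\frac{\lambda_\ell}{n}\sum_{i=1}^n\E_\eta\Big\|\Phi(Y_i)-\frac1J\sum_{j=1}^J\Phi(g(X_i,\eta_j))\Big\|^2 .
\end{equation}
WGR is the case $\Phi(y)=y$. Other choices regularize higher conditional moments, as suggested by \citet{song2023}, or a kernel mean embedding, as in \citet{ren2016}. We average over the noise because the WGR algorithm redraws it at every iteration, and we use the exact Wasserstein distance. The error bounds of \citet{song2023} are instead stated for one fixed noise sample and a network critic.

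For one draw we allow the more general objective
\begin{equation}\label{e:L}
\hL(g)=\lambda_wA_n(\hP_g)+\lambda_\ell\hR(g),\qquad \hR(g)=\frac1n\sum_{i=1}^n\E_\eta\,\ell(Y_i,g(X_i,\eta)).
\end{equation}
Here $\ell$ is any Lipschitz loss, and $A_n$ is any real functional, possibly depending on the data, such that $|A_n(Q)-A_n(Q')|\le W_1(Q,Q')$. The objective $\hL_1$ is the case $A_n=W_1(\cdot,P_n)$ and $\ell(y,y')=\|\Phi(y)-\Phi(y')\|^2$. Another example is the original GAN loss
\[
A_n(Q)=\sup_{f\in\mathcal D}\big\{-P_n\log(1+e^{-f})-Q\log(1+e^{f})\big\},
\]
for any nonempty class $\mathcal D$ of 1-Lipschitz functions. A larger Lipschitz constant can be absorbed into the weights.

\section{Networks and estimators}\label{s:net}

\subsection{ReLU feedforward neural networks}

Let $\sigma(t)=\max(t,0)$. A network is a directed acyclic graph with $d+m$ input nodes. Every other node computes $\sigma(w_0+\sum_jw_jz_j)$ from the values $z_j$ of its parents. The output consists of $q$ of these nodes, clipped to $[0,1]$. The size $|g|$ of a network $g$ is the number of non-input nodes plus the number of edges.

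Except in Theorem \ref{t:real}, networks have a precision of $b=\lceil3\log_2n\rceil$ bits. That is, the weights and biases lie in $2^{-b}\mathbb Z\cap[-2^b,2^b]$, and the inputs $(x,\eta)$ are rounded down to multiples of $2^{-b}$. Let $\cG_S$ be the finite class of networks of size at most $S$.

\subsection{Estimators}

For an integer $S$, the constrained and penalized estimators are
\begin{equation}\label{e:est}
\hat g_S\in\mathop{\arg\min}_{g\in\cG_S}\hL(g),\qquad
\tilde g_S\in\mathop{\arg\min}_{g}\Big\{\hL(g)+\frac{|g|}{\sqrt{nS}}\Big\},
\end{equation}
and likewise with $\hL_J$ in place of $\hL$. The second minimum is over networks of all sizes. The results hold for any choice of minimizers. We use the notation
\[
r_n=n^{-1/(D+2)},\qquad S_*=n^{D/(D+2)},\qquad \rho_S=\sqrt{(S+S_*)\log n/n}.
\]
The size $S_*$ balances the approximation error $S^{-1/D}$ against the stochastic error $\sqrt{S/n}$, both of which equal $r_n$ at $S=S_*$. We are mainly interested in sizes between $S_*$ and $n$. When $\rho_S\to0$, training and test reconstruction errors agree uniformly over $\cG_S$ by Lemma \ref{l:dev}, so these networks cannot memorize the sample.

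\section{Error analysis and convergence}\label{s:theory}

Define
\[
k_x(y,y')=\Var\{\ell(Y,y)-\ell(Y,y')\mid X=x\},\qquad
I(g)=\tfrac12\E\,k_X(g(X,\eta),g(X,\eta')).
\]
The quantity $I(g)$ measures the randomness of $g$ as seen by the loss. We use the following conditions.

\begin{condition}\label{c1}
The first coordinate of $X$ has a bounded density.
\end{condition}
\begin{condition}\label{c2}
The map $x\mapsto P_{Y|X=x}$ is Lipschitz on $[0,1]^d$ in the 1-Wasserstein distance.
\end{condition}
\begin{condition}\label{c3}
For $P_X$-almost every $x$, we have $k_x(y,y')>0$ for all $y\ne y'$ in $[0,1]^q$.
\end{condition}

Condition \ref{c2} follows from the H\"older condition of \citet{song2023} with smoothness $\beta\ge1$, and requires no smoothness in $\eta$. Condition \ref{c3} says that the response is random in every direction. For the squared Euclidean loss, $k_x(y,y')=4(y-y')^\top\Sigma(x)(y-y')$, where $\Sigma(x)$ is the conditional covariance of $Y$. The condition then means that $\Sigma(X)$ is positive definite, and $V(g)\le I(g)/(4a)$ if its eigenvalues are at least $a$. If $P_{Y|X=x}$ has full support, the condition holds for every loss with $\ell(y,y)=0<\ell(y,y')$, including the $\ell_1$ loss, because $\ell(\cdot,y)-\ell(\cdot,y')$ has opposite signs at $y$ and $y'$.

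Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,q,m,P,\ell$ and $\Phi$. They do not depend on $n,J,S,A_n$ or the weights.

\subsection{Removing the noise from a generator}

The following lemma shows that, with one draw, the randomness of any generator can be exchanged for a smaller training loss.

\begin{lemma}\label{l:freeze}
Suppose Condition \ref{c1} holds. With probability at least $1-C/n$, for every network $g$ and every integer $K\in[S_*,n]$ there is a network $g'$ that does not depend on $\eta$, has size $|g'|\le|g|+CK\log^2n$, and satisfies
\begin{equation}\label{e:freeze}
\hL(g')\le\hL(g)-c\sqrt{K/n}\,\big\{\lambda_\ell^2I(g)-C\rho_{|g|}\big\}+Cr_n\log n .
\end{equation}
\end{lemma}

The network $g'$ is only a competitor in the minimization. We make no assumption that the estimators resemble it.

\subsection{Non-asymptotic bounds}

Our main result bounds the randomness left in a one-draw estimator.

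\begin{theorem}\label{t:collapse}
Suppose Conditions \ref{c1} and \ref{c2} hold and $S_*\le S\le n$. With probability at least $1-C/n$, the estimators for the one-draw objective \eqref{e:L} satisfy
\[
I(\tilde g_S)+\frac1S\sum_{s=S}^{2S-1}I(\hat g_s)\le\frac{C}{\lambda_\ell^2}
\Big\{\Big(\frac{S_*}{S}\Big)^{1/4}\log^3n+\Big(\frac Sn\Big)^{1/2}\log n\Big\}.
\]
The same holds if the minima in \eqref{e:est} are attained only up to an error $r_n$.
\end{theorem}

If $S\asymp n^\gamma$ with $D/(D+2)<\gamma<1$, the bound tends to zero polynomially, even when $\lambda_\ell$ decays as a small power of $n$. Thus the penalized estimator collapses, and so does the constrained estimator for all but a vanishing fraction of the size budgets between $S$ and $2S$.

We next consider \eqref{e:LJ} for general $J$. Let $\cQ$ be the set of distributions on $[0,1)^d\times[0,1]^q$ with first marginal $P_X$. For $Q\in\cQ$, let $\mu_Q(x)$ be the conditional mean of $\Phi(Y)$ under $Q$. Put
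\[
\mu=\mu_P,\qquad \mu_g=\mu_{P_g},\qquad \phi(x,y)=\|\Phi(y)-\mu(x)\|^2,\qquad \tau^2=P\phi,
\]
and let $\|\cdot\|_2$ be the $L_2(P_X)$ norm. For WGR, $\mu$ is the regression function and $\tau^2$ is the Bayes risk. By the bias--variance decomposition \citep[see also][]{bendel2023}, the population objective at $Q$ minus its value at $P$ is $\cE(Q)=\cE_1(Q)+\cE_2(Q)$, where
\[
\cE_1(Q)=\lambda_wW_1(Q,P)+\frac{\lambda_\ell}{J}(Q-P)\phi,\qquad
\cE_2(Q)=\lambda_\ell\Big(1-\frac1J\Big)\|\mu_Q-\mu\|_2^2 .
\]
Let $\kappa\ge0$ be the smallest constant such that
\[
(P-Q)\phi\le\kappa W_1(Q,P)\quad\text{for all }Q\in\cQ .
\]
Under Condition \ref{c2}, $\phi$ is Lipschitz, so $\kappa$ is finite. For WGR, Lemma \ref{l:kappa} gives
\begin{equation}\label{e:kappa}
2R\le\kappa\le\bar\kappa:=2R\sqrt{1+\mathrm{Lip}(\mu)^2},\qquad R=\operatorname{ess\,sup}\|Y-\mu(X)\| .
\end{equation}
Put $\theta=\lambda_w-\kappa\lambda_\ell/J$. Then $\cE_1(Q)\ge\theta W_1(Q,P)$. Hence $P$ is the unique population minimizer whenever $\theta>0$, even if $J=1$.

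\begin{theorem}\label{t:threshold}
Suppose Condition \ref{c2} holds, $J\ge1$ and $S_*\le S\le n$. With probability at least $1-C/n$, the estimators for \eqref{e:LJ} have the following properties.
\begin{itemize}
\item[(a)] If $\theta>0$, then
\[
\theta W_1(P_{\hat g_S},P)+\frac{\lambda_\ell}{2}\Big(1-\frac1J\Big)\|\mu_{\hat g_S}-\mu\|_2^2
\le C\Big\{\Big(\lambda_w+\frac{\lambda_\ell}{J}\Big)\rho_S+\rho_S^2\Big\}.
\]
The same holds for $\tilde g_S$ with right-hand side $C\sqrt{S/n}\,\log n$.
\item[(b)] If $\theta<0$, then $W_1(P_g,P)\ge c_0$ for $g=\hat g_S$ and $g=\tilde g_S$ whenever $\sqrt{S/n}\,\log n\le c_0$. Here $c_0>0$ may depend on $J$ and the weights, but not on $n$ or $S$.
\end{itemize}
\end{theorem}

Take $S=\lceil S_*\rceil$ and ignore logarithms. For $J=2$ and fixed weights with $\theta>0$, the Wasserstein error and the squared regression error are both $O(n^{-1/(D+2)})$. The corresponding exponent in Theorems 1 and 2 of \citet{song2023} is at most $1/(2D+4)$, and requires $J\gtrsim n$. With $\lambda_w=\rho_S$ and $J\ge(2\kappa+1)/\rho_S$, the squared regression error improves to $O(n^{-2/(D+2)})$ and the Wasserstein rate is unchanged. We do not claim that these rates are minimax optimal.

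\subsection{Consistency for a fixed number of draws}

Combining the two theorems gives the following classification.

\begin{theorem}\label{t:phase}
Consider the objective \eqref{e:LJ}, and suppose Conditions \ref{c1}--\ref{c3} hold with $\ell(y,y')=\|\Phi(y)-\Phi(y')\|^2$. Fix $J$, the weights and $\gamma\in(D/(D+2),1)$, and let $S=\lceil n^\gamma\rceil$. Let $\hat g$ be either $\tilde g_S$, or $\hat g_s$ with $s$ drawn independently and uniformly from $\{S,\ldots,2S-1\}$. The following limits hold in probability.
\begin{itemize}
\item[(a)] If $J=1$, then $V(\hat g)\to0$, and $W_1(P_{\hat g},P)$ and $\|\mu_{\hat g}-\mu\|_2$ do not both tend to zero. If also $\lambda_w>\kappa\lambda_\ell$, then
\[
W_1(P_{\hat g},P)\to0,\qquad \E\|\Phi(Y)-\mu_{\hat g}(X)\|^2\to2\tau^2>0 .
\]
\item[(b)] If $J=1$, $q=1$ and $P_{Y|X}$ has no atoms, then for any $\alpha\in(0,1)$ the interval between the $\alpha/2$ and $1-\alpha/2$ quantiles of $\hat g(X,\cdot)$ has coverage probability tending to zero.
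\item[(c)] If $J\ge2$ and $J\lambda_w>\kappa\lambda_\ell$, then
\[
W_1(P_{\hat g},P)\to0,\qquad\|\mu_{\hat g}-\mu\|_2\to0,\qquad\E\|\Phi(\hat g(X,\eta))-\mu_{\hat g}(X)\|^2\to\tau^2 .
\]
If in addition $\nu\mapsto\int\Phi\,d\nu$ is injective on probability measures, then the conditional distributions converge: $\E\,W_1(P_{\hat g(X,\eta)|X},P_{Y|X})\to0$.
\item[(d)] If $J\lambda_w<\kappa\lambda_\ell$, then $W_1(P_{\hat g},P)$ is bounded away from zero with probability tending to one.
\end{itemize}
\end{theorem}

In the last case of (a), the generated pairs have the right joint distribution, so a check of that distribution in $W_1$ does not reveal the failure. The error $2\tau^2$ is that of a single draw from the conditional distribution \citep{blau2018}, and averaging over the noise does not reduce it. The injectivity in (c) holds for the sequence of all weighted monomials $\Phi(y)=(y^a/a!)_{a\in\mathbb N_0^q}$. For this choice, going from one draw to two changes the limit from a point mass to the true conditional distribution.

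The last result shows that one draw also fails without any averaging over sizes, and for fully connected networks with real weights, the type used by \citet{song2023}.

\begin{theorem}\label{t:real}
Let $\Phi(y)=y$ and $J=1$, and suppose Conditions \ref{c1}--\ref{c3} hold. Fix weights with $\lambda_w\ge\bar\kappa\lambda_\ell$, and let $S$ be as in Theorem \ref{t:phase}. Let $\cG$ be either $\cG_S$ or the class of fully connected ReLU networks of width $\lceil\sqrt S\rceil$ and depth $\lceil\log^2n\rceil$, with arbitrary real weights, unrounded inputs and outputs clipped to $[0,1]^q$. If $\hat g$ minimizes $\hL_1$ over $\cG$ up to an error $r_n$, then $\|\mu_{\hat g}-\mu\|_2\ge(\log n)^{-6}$ with probability tending to one.
\end{theorem}

\section{Conclusions}\label{s:concl}

We have shown that generative regression needs two noise draws, and that two are enough for a suitable choice of weights. With one draw, the population objective is continuous in the joint Wasserstein distance. It therefore cannot separate a random generator from a rapidly varying deterministic one, and a small amount of overfitting decides in favor of the latter. A second draw adds the term $\cE_2$, which separates them.

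Our results concern global or nearly global minimizers in fixed dimension. They do not describe the path of gradient descent. Complete collapse is proved for finite-precision networks, with a penalty or at most size budgets. For the remaining budgets and for real weights we have only the weaker Theorem \ref{t:real}. For WGR itself with $J\ge2$, we obtain the joint distribution, the regression function and the average conditional variance. Whether the whole conditional distribution is recovered without enriching $\Phi$ remains open.

\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{appendices}
\noindent\textbf{\LARGE Appendices}

\medskip
Appendix \ref{a:A} proves Lemma \ref{l:freeze} and Appendix \ref{a:B} proves the theorems. Both use the lemmas of Appendix \ref{a:C}. We may assume throughout that $n$ exceeds a constant.

\section{Proof of Lemma \ref{l:freeze}}\label{a:A}

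Let $u(x)\in\mathbb F_2^b$ consist of the first $b$ binary digits of the first coordinate of $x$, and put $u_i=u(X_i)$. By Condition \ref{c1}, the $u_i$ are distinct except with probability at most $Cn^22^{-b}\le C/n$. Fix data for which they are distinct and the event $\Omega$ of Lemma \ref{l:dev} occurs. Fix $g$ and $K$. For $f\in\cF$, define
\begin{equation}\label{e:v}
\begin{gathered}
\psi_i^f(\eta)=\lambda_wf(X_i,g(X_i,\eta))+\lambda_\ell\,\ell(Y_i,g(X_i,\eta)),\\
\hat v(g)=\inf_{f\in\cF}\frac1n\sum_{i=1}^n\Var_\eta\psi_i^f(\eta).
\end{gathered}
\end{equation}
There is a constant $B>0$ such that $|\psi_i^f-\E_\eta\psi_i^f|\le B$.

{\it Step 1.} To construct the competitors.
Sort the observations by the first coordinate of $X_i$. Split them into $K$ nonempty consecutive groups $N_1,\ldots,N_K$, each of size at most $M=\lceil n/K\rceil\le2n/K$. The groups are separated by a partition of $[0,1)$ into $K$ half-open intervals with endpoints in $2^{-b}\mathbb Z$. Let $k(x)$ be the index of the interval containing the first coordinate of $x$.

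A seed is a pair $\omega=(U,z)\in\mathbb F_2^{mb\times b}\times\mathbb F_2^{mb}$. Let $h_\omega(u)\in[0,1)^m$ be the point whose $mb$ binary digits are the entries of $Uu+z$. For distinct $u,u',u''$, the vectors $(u,1),(u',1),(u'',1)$ are linearly independent over $\mathbb F_2$. Hence, for a uniformly random seed, any three of the $h_\omega(u_i)$ are independent, and each is distributed as the rounded noise vector. For seeds $\boldsymbol\omega=(\omega_1,\ldots,\omega_K)$, put
\[
g_{\boldsymbol\omega}(x,\eta)=g\big(x,h_{\omega_{k(x)}}(u(x))\big).
\]
This generator does not depend on $\eta$.

We count its size using Lemma \ref{l:gates}. The $K$ interval indicators have total size $O(K)$. Each of the $O(b^2)$ bits of $\omega_{k(x)}$ is a sum of some of these indicators. Computing $u(x)$ and the hash takes size $O(b^2)$. The $m$ resulting nodes take values in $2^{-b}\mathbb Z\cap[0,1)$ and replace the noise inputs of $g$. Thus $|g_{\boldsymbol\omega}|\le|g|+CK\log^2n$.

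Define
\[
Z_k^f(\omega)=\sum_{i\in N_k}\big\{\psi_i^f(h_\omega(u_i))-\E_\eta\psi_i^f(\eta)\big\}.
\]
The Lipschitz property of $A_n$ gives
\begin{equation}\label{e:diff}
\hL(g_{\boldsymbol\omega})-\hL(g)\le\lambda_wW_1(\hP_{g_{\boldsymbol\omega}},\hP_g)+\lambda_\ell\{\hR(g_{\boldsymbol\omega})-\hR(g)\}
=\sup_{f\in\cF}\frac1n\sum_{k=1}^KZ_k^f(\omega_k).
\end{equation}

{\it Step 2.} To find a good seed against a fixed critic.
Fix $f$ and $k$, and let $Z=Z_k^f(\omega)$ with $\omega$ uniform. Three-wise independence gives
\[
\E Z=0,\qquad v:=\E Z^2=\sum_{i\in N_k}\Var_\eta\psi_i^f\le MB^2,\qquad \E Z^3\le Bv .
\]
Put $t=-\min_\omega Z\ge0$ and $a=B\sqrt M$. Since $B\le a$ and $v\le a^2$,
\[
0\le\E\{(Z+t)(Z-a)^2\}=\E Z^3-2av+t(v+a^2)\le-av+2ta^2 .
\]
Therefore $t\ge v/(2a)$. Summing over the groups, we obtain
\begin{equation}\label{e:fixed}
\frac1n\sum_{k=1}^K\min_\omega Z_k^f(\omega)\le-\frac{\hat v(g)}{2B\sqrt M}\qquad\text{for every }f\in\cF .
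\end{equation}

{\it Step 3.} To treat all critics at once.
For probability distributions $\pi=(\pi_1,\ldots,\pi_K)$ on the finite set of seeds, let
\[
\Psi(\pi,f)=\frac1n\sum_{k=1}^K\sum_\omega\pi_k(\omega)Z_k^f(\omega).
\]
This function is continuous and affine in each argument. Both arguments range over compact convex sets, with $\cF$ in the supremum norm. By the minimax theorem \citep{sion1958}, $\min_\pi\max_f\Psi=\max_f\min_\pi\Psi$. Hence \eqref{e:fixed} yields a single $\pi$ with $\sup_f\Psi(\pi,f)\le-\hat v(g)/(2B\sqrt M)$.

{\it Step 4.} To select the seeds.
Draw $\omega_k\sim\pi_k$ independently, and write $\E_\pi$ for the expectation. For every $f$,
\[
\frac1n\sum_kZ_k^f(\omega_k)=\Psi(\pi,f)+\lambda_w(\hP_{g_{\boldsymbol\omega}}-\E_\pi\hP_{g_{\boldsymbol\omega}})f
+\lambda_\ell\{\hR(g_{\boldsymbol\omega})-\E_\pi\hR(g_{\boldsymbol\omega})\}.
\]
The last term has mean zero and does not involve $f$. The measure $\hP_{g_{\boldsymbol\omega}}$ is a sum of $K$ independent measures, each of mass at most $2/K$. So \eqref{e:diff} and Lemma \ref{l:blocks} give
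\[
\E_\pi\hL(g_{\boldsymbol\omega})\le\hL(g)-c\sqrt{K/n}\,\hat v(g)+CK^{-1/D}\log(2K).
\]
Some realization $g'=g_{\boldsymbol\omega}$ satisfies the same bound. Finally, $K^{-1/D}\le r_n$, and $\hat v(g)\ge\lambda_\ell^2I(g)-C\rho_{|g|}$ on $\Omega$. This proves \eqref{e:freeze}. \qed

\section{Proofs of the main theorems}\label{a:B}

\subsection*{Proof of Theorem \ref{t:collapse}.}

We work on the event used in Appendix \ref{a:A}, and allow an optimization error $r_n$. Let $K=\lceil\sqrt{SS_*}\rceil$, and let $T=\lceil CK\log^2n\rceil$ bound the size increment in Lemma \ref{l:freeze}. Then
\begin{equation}\label{e:K}
\sqrt{K/S}+r_n\sqrt{n/K}\le C(S_*/S)^{1/4}.
\end{equation}
If $T>S$, then $(S_*/S)^{1/4}\log n\ge c$, and the theorem holds because $I$ is bounded. So assume $T\le S$.

{\it Step 1.} To bound the benefit of a larger network.
We claim that
\begin{equation}\label{e:compress}
\min_{\cG_S}\hL\le\hL(g)+C\rho_s\qquad\text{for all }s\ge S\text{ and }g\in\cG_s .
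\end{equation}
Lemma \ref{l:approx} with $Q=P_g$ gives $g_0\in\cG_S$ such that $W_1(P_{g_0},P_g)\le Cr_n$. By Lemma \ref{l:dev}, $W_1(\hP_{g_0},\hP_g)\le C\rho_s$, which bounds the change in $A_n$. The function $\bar\ell(x,y)=\E\{\ell(Y,y)\mid X=x\}$ is Lipschitz by Condition \ref{c2}. Hence Lemma \ref{l:dev} also gives $\hR(g_0)-\hR(g)\le(P_{g_0}-P_g)\bar\ell+C\rho_s\le C\rho_s$. This proves \eqref{e:compress}.

{\it Step 2.} The penalized estimator.
Let $s=|\tilde g_S|$. If $s\ge S$, comparison with the minimizer over $\cG_S$ and \eqref{e:compress} give
\[
s/\sqrt{nS}\le\sqrt{S/n}+C\rho_s+r_n\le C\sqrt{s\log n/n}.
\]
So in all cases $s\le CS\log n$, and $\rho_s\le C\sqrt{S/n}\,\log n$. Now compare $\tilde g_S$ with its competitor from Lemma \ref{l:freeze}. This gives
\[
c\sqrt{K/n}\,\{\lambda_\ell^2I(\tilde g_S)-C\rho_s\}\le T/\sqrt{nS}+Cr_n\log n .
\]
Dividing by $\sqrt{K/n}$ and using \eqref{e:K} proves the bound for $\tilde g_S$.

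{\it Step 3.} The constrained estimators.
Let $\Lambda(s)=\min_{\cG_s}\hL$, which is nonincreasing in $s$. For $S\le s<2S$, the competitor of $\hat g_s$ lies in $\cG_{s+T}$. Hence
\[
c\sqrt{K/n}\,\{\lambda_\ell^2I(\hat g_s)-C\rho_S\}\le\Lambda(s)-\Lambda(s+T)+Cr_n\log n .
\]
In the sum over $s$, each decrement $\Lambda(j)-\Lambda(j+1)$ with $S\le j<3S$ is counted at most $T$ times. By \eqref{e:compress},
\[
\sum_{s=S}^{2S-1}\{\Lambda(s)-\Lambda(s+T)\}\le T\{\Lambda(S)-\Lambda(3S)\}\le CT\rho_S .
\]
Consequently,
\[
\frac{\lambda_\ell^2}{S}\sum_{s=S}^{2S-1}I(\hat g_s)\le C\big\{\sqrt{K/S}\,\log^{5/2}n+r_n\sqrt{n/K}\,\log n+\rho_S\big\},
\]
and \eqref{e:K} completes the proof. \qed

\subsection*{Proof of Theorem \ref{t:threshold}.}

Take $\ell(y,y')=\|\Phi(y)-\Phi(y')\|^2$, so that $P_g\bar\ell=\tau^2+P_g\phi$. Let
\[
\hR_\infty(g)=\frac1n\sum_{i=1}^n\|\Phi(Y_i)-\mu_g(X_i)\|^2 .
\]
By the bias--variance decomposition, the second term in \eqref{e:LJ} equals $\lambda_\ell\{\hR(g)/J+(1-1/J)\hR_\infty(g)\}$. The function
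\[
\Delta(g)=\hL_J(g)-2\lambda_\ell\tau^2/J-\lambda_\ell(1-1/J)P_n\phi
\]
differs from $\hL_J(g)$ by a quantity that does not depend on $g$. Put $w=\lambda_w+\lambda_\ell/J$. On the event $\Omega$ of Lemma \ref{l:dev}, every network $g$ satisfies
\begin{align}
|\Delta(g)-\cE(P_g)|&\le Cw\rho_{|g|}+\tfrac12\cE_2(P_g)+C\rho_{|g|}^2,\label{e:fast}\\
|\Delta(g)-\cE(P_g)|&\le C\rho_{|g|}.\label{e:slow}
\end{align}
For \eqref{e:fast} we used $C\rho a\le a^2/2+C^2\rho^2/2$. For \eqref{e:slow} we used that $\Delta$, $\cE$ and $\|\mu_g-\mu\|_2$ are bounded.

Let $g_0\in\cG_S$ approximate $P$ as in Lemma \ref{l:approx}. Then $\cE_1(P_{g_0})\le Cwr_n$ and $\cE_2(P_{g_0})\le Cr_n^2$. Since $\Delta(\hat g_S)\le\Delta(g_0)$, inequality \eqref{e:fast} gives
\[
\cE_1(P_{\hat g_S})+\tfrac12\cE_2(P_{\hat g_S})\le C(w\rho_S+\rho_S^2).
\]
As $\cE_1\ge\theta W_1(\cdot,P)$, this proves (a) for $\hat g_S$.

Next let $g_0\in\cG_S$ approximate an arbitrary $Q\in\cQ$, so that $\cE(P_{g_0})\le\cE(Q)+Cr_n$. With $s=|\tilde g_S|$, inequality \eqref{e:slow} gives
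\[
\cE(P_{\tilde g_S})\le\cE(Q)+C\rho_S+C\sqrt{s\log n/n}-s/\sqrt{nS}.
\]
The last two terms together are at most $C\sqrt{S/n}\,\log n$ for every $s$. They are absent for $\hat g_S$. Hence both estimators satisfy
\begin{equation}\label{e:oracle}
\cE(P_g)\le\inf_{Q\in\cQ}\cE(Q)+C\sqrt{S/n}\,\log n .
\end{equation}
Since $\cE(P)=0$, this proves (a) for $\tilde g_S$.

If $\theta<0$, the definition of $\kappa$ gives $Q\in\cQ$ with $\cE_1(Q)<0$. For $Q_t=(1-t)P+tQ$ we have $\cE(Q_t)=t\cE_1(Q)+t^2\cE_2(Q)$, which is negative for small $t>0$. So the infimum in \eqref{e:oracle} is a negative constant. Since $\cE(P_g)\ge-\kappa W_1(P_g,P)$, part (b) follows. \qed

\subsection*{Proof of Theorem \ref{t:phase}.}

For $0<\epsilon<1$, let $a_\epsilon(x)=\min\{k_x(y,y'):\|y-y'\|\ge\epsilon\}$. By continuity and Condition \ref{c3}, $a_\epsilon(X)>0$ almost surely. For any generator $g$ and any $t>0$, Markov's inequality gives
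\begin{equation}\label{e:VI}
2V(g)\le\epsilon^2+q\,\mathbb P\{a_\epsilon(X)\le t\}+2qI(g)/t .
\end{equation}
Thus $I\to0$ implies $V\to0$. Condition \ref{c3} also implies $\tau^2>0$. Moreover, since $\phi$ is Lipschitz,
\begin{equation}\label{e:pyth}
\E\|\Phi(g(X,\eta))-\mu_g(X)\|^2+\|\mu_g-\mu\|_2^2=P_g\phi=\tau^2+O(W_1(P_g,P)),
\end{equation}
and the first term on the left is at most $CV(g)$.

(a) Theorem \ref{t:collapse} gives $I(\hat g)\to0$, where we use Markov's inequality if $s$ is random. Hence $V(\hat g)\to0$. If $W_1(P_{\hat g},P)\to0$, then \eqref{e:pyth} gives $\|\mu_{\hat g}-\mu\|_2^2\to\tau^2$. By Theorem \ref{t:threshold}(a), this is the case when $\lambda_w>\kappa\lambda_\ell$. The prediction error equals $\tau^2+\|\mu_{\hat g}-\mu\|_2^2$.

(b) By Chebyshev's inequality, the interval at $x$ has length at most $\{8\Var_\eta\hat g(x,\eta)/\alpha\}^{1/2}$. Let $p_x(t)$ be the largest mass that $P_{Y|X=x}$ gives to an interval of length $t$. The coverage is at most $\E p_X(t)+8V(\hat g)/(\alpha t^2)$. Let $n\to\infty$ and then $t\to0$.

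(c) The first two limits follow from Theorem \ref{t:threshold}(a), and the third from \eqref{e:pyth}. The probability measures on $[0,1]^q$ form a compact space under $W_1$, on which $\nu\mapsto\nu\Phi$ is continuous. If this map is injective, then for each $\epsilon>0$ there is $C_\epsilon$ with $W_1(\nu,\nu')\le\epsilon+C_\epsilon\|\nu\Phi-\nu'\Phi\|$. Apply this to the two conditional distributions and integrate over $X$.

(d) This is Theorem \ref{t:threshold}(b). \qed

\subsection*{Proof of Theorem \ref{t:real}.}

In this proof the constants may depend on the weights and on $\gamma$. Define
\[
\xi(g)=\frac1n\sum_{i=1}^n\langle Y_i-\mu(X_i),\mu_g(X_i)-\mu(X_i)\rangle .
\]
Expanding the square gives $\hR(g)=P_n\phi+\hP_g\phi-2\xi(g)$. By Lemma \ref{l:kappa} and the assumption on the weights, $\lambda_wW_1(\hP_g,P_n)\ge\lambda_\ell(P_n-\hP_g)\phi$. Hence every generator satisfies
\begin{equation}\label{e:lower}
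\hL_1(g)\ge2\lambda_\ell\{P_n\phi-\xi(g)\}.
\end{equation}

{\it Step 1.} To construct a competitor.
Let $K=\lfloor S/\log^5n\rfloor$, and let $g_0\in\cG_K$ approximate $P$ as in Lemma \ref{l:approx}. By \eqref{e:pyth}, $V(g_0)\to\tau^2$. So $I(g_0)\ge c$ for large $n$, by \eqref{e:VI}. Since $g_0$ is not random, Lemma \ref{l:dev} with $t=S_*$ gives $\hL_1(g_0)\le2\lambda_\ell\tau^2+Cr_n$ and $|P_n\phi-\tau^2|\le Cr_n$ with probability tending to one. Now apply Lemma \ref{l:freeze} to $g_0$. As $\rho_K\to0$ and $r_n\log n=o(\sqrt{K/n})$, we obtain $g'\in\cG_S$ with
\begin{equation}\label{e:upper}
\hL_1(g')\le2\lambda_\ell P_n\phi-c\sqrt{K/n}.
\end{equation}

{\it Step 2.} To realize it in the fully connected class.
The generator $g'$ ignores $\eta$, so only its values at $X_1,\ldots,X_n$ enter $\hL_1$. On these inputs every node takes finitely many values. Any threshold can therefore be computed exactly by two ReLU units with real weights.

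On a finite set, a $[0,1]$-valued step function of one variable with at most $K$ steps can be computed with width $O(\sqrt K)$ and constant depth, as follows. First compute the indicators of $O(\sqrt K)$ blocks of $O(\sqrt K)$ consecutive steps. The breakpoints and values within the current block are linear combinations of these indicators. Compare the input with those breakpoints to obtain the step indicators $\chi_j$, and output $\sum_j\sigma(v_j+\chi_j-1)$, where the $v_j$ are the values.

Each of the $O(b^2)$ seed bits in $g'$ is such a step function of the first coordinate of $x$. Each output of $g_0$ is such a step function of the integer index of the cell of $x$ plus the first noise coordinate. The cell index is a linear combination of digits of $x$. The digits and the hash need width $O(b^2)$ and depth $O(b)$, and nonnegative values can be carried through ReLU layers unchanged. The total width is $O(b^2\sqrt K)=o(\sqrt S)$ and the depth is $O(\log n)$.

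Thus either choice of $\cG$ contains a generator satisfying \eqref{e:upper}. By \eqref{e:lower}, with probability tending to one,
\begin{equation}\label{e:xi}
\xi(\hat g)\ge c\sqrt{S/n}\,(\log n)^{-5/2}.
\end{equation}

{\it Step 3.} To bound $\xi$ near $\mu$.
A ReLU architecture with $p$ parameters and $H$ layers has pseudo-dimension $O(pH\log p)$ \citep{bartlett2019}. For each output of the fully connected class, this is $O(S\log^5n)$. A $[0,1]$-valued class of pseudo-dimension $v_0\ge1$ has $L_2(\nu)$ covering numbers at most $(e/\epsilon)^{Cv_0}$ for all probability measures $\nu$ and all $0<\epsilon\le1$ \citep{haussler1995}. Also, $\|\mu_g-\mu_{\bar g}\|_{L_2(\nu)}\le\|g-\bar g\|_{L_2(\nu\otimes P_\eta)}$. It follows that the functions
\[
(x,y)\mapsto q^{-1}\langle y-\mu(x),\mu_g(x)-\mu(x)\rangle,\qquad g\in\cG,
\]
have covering numbers at most $(e/\epsilon)^v$ with $v=CS\log^5n$. For $\cG=\cG_S$ this follows from $\log|\cG_S|\le CS\log n$. These functions are bounded by one, have mean zero, and have second moment at most $\|\mu_g-\mu\|_2^2$.

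For such a class with second moments at most $a^2\le1$, Corollary 5.1 of \citet{cck2014} bounds the expected supremum of the absolute sample means by
\[
C\big\{a\sqrt{v\log(e/a)/n}+v\log(e/a)/n\big\}.
\]
With $a=(\log n)^{-6}$, we get
\[
\E\sup\{|\xi(g)|:g\in\cG,\ \|\mu_g-\mu\|_2\le a\}\le C\sqrt{S/n}\,(\log n)^{-3}.
\]
By Markov's inequality and \eqref{e:xi}, $\|\mu_{\hat g}-\mu\|_2>a$ with probability tending to one. \qed

\section{Supporting lemmas}\label{a:C}

We begin with the elementary operations used in our networks.

\begin{lemma}\label{l:gates}
Let $t,a\in2^{-b}\mathbb Z\cap[0,1]$ with $t<1$. The indicator $1\{t\ge a\}$, and the product and sum of two bits in $\mathbb F_2$, are computed exactly by networks of size $O(1)$. The $b$ binary digits of $t$ are computed by a network of size $O(b)$.
\end{lemma}
\begin{proof}
We have $1\{t\ge a\}=\sigma(2^bt-2^ba+1)-\sigma(2^bt-2^ba)$. For bits $z,z'$, the product is $\sigma(z+z'-1)$ and the sum modulo two is $z+z'-2\sigma(z+z'-1)$. The digits are $z_j=1\{t_{j-1}\ge2^{-j}\}$, where $t_0=t$ and $t_j=t_{j-1}-2^{-j}z_j$. All these quantities are nonnegative, so they are unchanged by $\sigma$. All coefficients are admissible.
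\end{proof}

The next lemma bounds the approximation error.

\begin{lemma}\label{l:approx}
For $S_*\le S\le n$ and $Q\in\cQ$, there is $g_0\in\cG_S$ with $W_1(P_{g_0},Q)\le Cr_n$. Under Condition \ref{c2}, it also satisfies $\|\mu_{g_0}-\mu\|_2\le\|\mu_Q-\mu\|_2+Cr_n$.
\end{lemma}
\begin{proof}
Let $\delta$ be a negative integer power of two. Partition $[0,1)^d$ into half-open cubes $A$ of side $\delta$. Partition $[0,1]^q$ into $\delta^{-q}$ cubes $B_j$ of side $\delta$, with lower corners $y_j$. Let $p_{A,j}=Q(A\times B_j)/P_X(A)$, and use any probability vector if $P_X(A)=0$. Round the partial sums $p_{A,1}+\cdots+p_{A,j}$ down to multiples $t_{A,j}$ of $2^{-b}$, and put $t_{A,0}=0$. Set $g_0(x,\eta)=y_j$ when $x\in A$ and the first coordinate of $\eta$ lies in $[t_{A,j-1},t_{A,j})$.

The map $g_0$ is a linear combination of $\delta^{-D}$ indicators of boxes. By Lemma \ref{l:gates}, it has size at most $C_1\delta^{-D}$ for some $C_1\ge1$. Choose the smallest $\delta$ with $C_1\delta^{-D}\le S$. Then $2^{-b}\le\delta\le Cr_n$.

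Rounding changes each probability vector by at most $\delta^{-q}2^{-b}\le\delta$ in $\ell_1$ norm, since $\delta^{-q-1}\le\delta^{-D}\le n\le2^b$. Moving all mass of $P_{g_0}$ and $Q$ to the corners of the cubes therefore shows that $W_1(P_{g_0},Q)\le C\delta$.

Let $\Pi$ denote conditional expectation given the cube containing $X$. Since $\Phi$ is Lipschitz, $\|\mu_{g_0}-\Pi\mu_Q\|_2\le C\delta$. Under Condition \ref{c2}, $\mu$ is Lipschitz, so $\|\Pi\mu-\mu\|_2\le C\delta$. The second claim follows because $\Pi$ is a contraction.
\end{proof}

We now bound the stochastic errors. Recall $\hat v$ from \eqref{e:v}, and $\bar\ell$ and $\hR_\infty$ from Appendix \ref{a:B}.

\begin{lemma}\label{l:dev}
Let $g$ be a fixed generator, $t\ge S_*$ and $\rho=\sqrt{t/n}$. With probability at least $1-e^{-t}$,
\begin{gather*}
W_1(P_n,P)+W_1(\hP_g,P_g)+|\hR(g)-P_g\bar\ell|\le C\rho,\\
\hat v(g)\ge\lambda_\ell^2I(g)-C\rho,\\
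\big|\hR_\infty(g)-P_n\phi-\|\mu_g-\mu\|_2^2\big|\le C\rho\|\mu_g-\mu\|_2+C\rho^2 .
\end{gather*}
On an event $\Omega$ of probability at least $1-1/n$, these inequalities hold for all networks $g$ simultaneously, with $\rho=\rho_{|g|}$.
\end{lemma}
\begin{proof}
The class $\cF$ has an $r_n$-net in the supremum norm of log-cardinality at most $Cr_n^{-D}=CS_*$ \citep{kt1959}. For fixed $f$, each of $P_nf$, $\hP_gf$, $\hR(g)$ and $n^{-1}\sum_i\Var_\eta\psi_i^f$ is an average of bounded independent variables, and is Lipschitz in $f$. By Hoeffding's inequality and a union bound over the net, all of them are within $C\rho$ of their means, uniformly in $f$, with probability at least $1-e^{-t}/2$. This gives the first inequality.

For the second, put $G=g(X,\eta)$ and $G'=g(X,\eta')$. The mean of $\Var_\eta\psi_i^f$ is
\[
\tfrac12\E\big[\lambda_w\{f(X,G)-f(X,G')\}+\lambda_\ell\{\ell(Y,G)-\ell(Y,G')\}\big]^2 .
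\]
Given $(X,\eta,\eta')$, the term involving $f$ is constant. Bounding the conditional second moment below by the conditional variance shows that this mean is at least $\lambda_\ell^2I(g)$.

For the third, put $h=\mu_g-\mu$. Then $\hR_\infty(g)-P_n\phi$ is the average of
\[
\|h(X_i)\|^2-2\langle\Phi(Y_i)-\mu(X_i),h(X_i)\rangle .
\]
These variables are bounded, with mean $\|h\|_2^2$ and variance at most $C\|h\|_2^2$. Bernstein's inequality gives the claim with probability at least $1-e^{-t}/2$.

A network is specified by its edges, weights, biases and output nodes. So there are at most $n^{C_2s}$ networks of size $s\le n$. For each of them, take $t=(C_2+3)(s+S_*)\log n$. The total failure probability is at most $\sum_{s\ge1}n^{-3s}\le1/n$. For $s>n$ we have $\rho_s\ge1$, and the inequalities hold by boundedness.
\end{proof}

The next lemma is the usual dyadic estimate \citep[see][]{weed2019}, applied to independent blocks.

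\begin{lemma}\label{l:blocks}
Let $\nu=\sum_{k=1}^K\nu_k$ be a random probability measure on $[0,1]^D$, $D\ge2$, where the $\nu_k$ are independent nonnegative measures of mass at most $2/K$. Then $\E W_1(\nu,\E\nu)\le CK^{-1/D}\log(2K)$.
\end{lemma}
\begin{proof}
Let $\mathcal P_j$ be the partition into dyadic cubes of side $2^{-j}$. Replacing a Lipschitz function by its values at the centers of these cubes and telescoping in $j$ gives, for any integer $L\ge0$,
\[
W_1(\nu,\E\nu)\le C2^{-L}+C\sum_{j=1}^L2^{-j}\sum_{A\in\mathcal P_j}|\nu(A)-\E\nu(A)| .
\]
Since $\Var\nu(A)\le(2/K)\E\nu(A)$, the Cauchy--Schwarz inequality bounds the mean of the inner sum by $(2^{jD+1}/K)^{1/2}$. Take $L=\lceil D^{-1}\log_2K\rceil$.
\end{proof}

Finally, we bound the threshold constant.

\begin{lemma}\label{l:kappa}
Let $\Phi(y)=y$ and suppose Condition \ref{c2} holds. Then \eqref{e:kappa} holds. Moreover, almost surely, $(P_n-Q)\phi\le\bar\kappa W_1(P_n,Q)$ for every distribution $Q$ on $[0,1]^D$.
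\end{lemma}
\begin{proof}
Put $e=y-\mu(x)$ and $e'=y'-\mu(x')$. If $\|e\|\le R$, then
\[
\phi(x,y)-\phi(x',y')\le2\langle e,e-e'\rangle\le\bar\kappa\,\|(x,y)-(x',y')\| .
\]
Integrating over an optimal coupling proves both upper bounds.

For the lower bound, we may assume $R>0$. Let $0<R'<R$ and $0<t<1$. Obtain $Q\in\cQ$ from $P$ by moving $y$ to $y-te$ whenever $\|e\|>R'$. The new point lies in $[0,1]^q$ by convexity. Then
\[
W_1(Q,P)\le t\,\E[\|e\|;\|e\|>R'],\qquad (P-Q)\phi=(2t-t^2)\,\E[\|e\|^2;\|e\|>R'] .
\]
Hence $\kappa\ge(2-t)R'$. Let $t\to0$ and $R'\to R$.
\end{proof}

\end{appendices}
\end{document}
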